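# Overdispersion with respect to every log-concave distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Say that one distribution is overdispersed with respect to another if the optimal transport map from the first to the second is a contraction. This condition makes a centered estimator of the squared Wasserstein distance conservative, but it is hard to check when the target is unknown. We ask whether a single distribution can be overdispersed with respect to all log-concave targets that obey a given covariance bound. On the line, a Laplace distribution has this property. In every higher dimension, we show that no log-concave distribution has it, while a sufficiently wide Student $t$ distribution does. Among regular spherically symmetric distributions we find a necessary and sufficient condition, under which the critical tail is $\exp(-|x|/\log|x|)$. The result is a Caffarelli-type contraction theorem that requires neither strict convexity nor bounded support of the target.

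*Keywords:* Caffarelli contraction theorem, log-concave distribution, Markov chain Monte Carlo, optimal transport, stochastic ordering.

## 1 Introduction

Multiple-chain diagnostics for Markov chain Monte Carlo (MCMC) rely on a starting distribution that is more spread out than the target (Gelman and Rubin, 1992). Papp and Sherlock (2022) gave this requirement a precise form: $\nu$ is overdispersed with respect to $\mu$ if the optimal transport map from $\nu$ to $\mu$ is 1-Lipschitz. They showed that it implies
$$\mathbb E\big[W_2^2(\hat\nu_n,\hat\mu_n)-W_2^2(\hat\mu_n',\hat\mu_n)\big]\ge W_2^2(\mu,\nu)\tag{1}$$
for independent empirical measures of any size $n$.

A starting distribution has to be chosen before the target has been explored. One would therefore like a start that is overdispersed with respect to a whole class of targets. For uniformly log-concave targets, a Gaussian works by the contraction theorem of Caffarelli (2000). Many log-concave targets are not of this kind, for example logistic regression posteriors under Laplace priors. This leads to our question:

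> Is some distribution overdispersed with respect to every log-concave target with covariance at most $I_d$? If so, how light can its tails be?

Log-concave distributions have at most exponential tails, so the natural guess is a dilate of $\exp(-|x|)$. This is correct when $d=1$ and false when $d\ge2$. The smallest repair within the spherically symmetric class is to divide the exponent by $\log|x|$.

The closest earlier result is due to Gwóźdź (2026), who sharpens a bound of Kolesnikov (2010). For a log-concave target with compact support, it bounds the Lipschitz constant by a multiple of the diameter of the support. The covariance does not control this diameter, and the obstruction we find is caused by the tails of the target. Our proof builds on the maximum principle of Gwóźdź (2026), as we explain in Section 4.1.

### 1.1 Contractive optimal transport

All distributions in this work have a Lebesgue density and a finite second moment. Let $\operatorname{Lip}(\nu,\mu)\in(0,\infty]$ be the smallest Lipschitz constant of $\nabla\varphi$ among differentiable convex $\varphi:\mathbb R^d\to\mathbb R$ for which $\nabla\varphi$ pushes $\nu$ forward to $\mu$. The relation $\nu\overset{\rm cot}{\rightsquigarrow}\mu$ of Papp and Sherlock (2022) is the inequality $\operatorname{Lip}(\nu,\mu)\le1$.

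**Definition 1** (Universal distribution). We call $\nu$ *universal* if
$$\Lambda(\nu)=\sup\{\operatorname{Lip}(\nu,\mu):\ \mu\text{ log-concave},\ \operatorname{Cov}(\mu)\preceq I_d\}<\infty .$$

The quantity $\operatorname{Lip}(\nu,\mu)$ is unchanged by translating either distribution. It is proportional to the scale of $\mu$ and inversely proportional to the scale of $\nu$. Hence $\nu$ is universal exactly when one of its dilates answers our question.

### 1.2 Overview of results

Let $H(s)=-\log\nu(|x|\ge s)$. The condition that governs universality is
$$\sup_{a\ge2}\int_a^{a^2}\frac{H(s)}{s^2}\,ds<\infty.\tag{2}$$
It holds if $H(s)=O(s/\log s)$, and it fails if $H(s)\log(s)/s\to\infty$.

For spherically symmetric $\nu$, we prove that (2) is sufficient under a regularity assumption (Theorem 1), and necessary when $d\ge2$ (Theorem 2). Without any symmetry, we prove that no log-concave distribution is universal when $d\ge2$ (Theorem 3). For Student $t$ distributions we bound $\Lambda$ by a polynomial in the dimension (Theorem 4).

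The following heuristic explains (2). If $\nu$ and $\mu$ have densities $e^{-V}$ and $e^{-W}$, then matching their tails forces $W(\nabla\varphi)\approx V$. Suppose that $W$ is linear on a cone, with its gradient along the axis. The derivative of $\varphi$ along the axis is then proportional to $V$. The curvature of $\varphi$ across the axis therefore accumulates that of $V$, which is about $H(s)/s^2$ at distance $s$. The Jacobian term in the change of variables slowly diffuses this curvature, so that at distance $a^2$ only the contribution of $[a,a^2]$ remains.

### 1.3 Organization of the paper

Section 2 states the characterization and treats log-concave $\nu$. Section 3 considers Student $t$ starts, and Section 4 discusses related and further work. Appendix A lists the published results that we use. Appendix B contains the proofs.

### 1.4 Notation

We write $|x|$ for the Euclidean norm, $\|x\|_1$ for the $\ell_1$ norm, $B(x,r)$ for a closed Euclidean ball, and $\preceq$ for the Loewner order. The *product Laplace* distribution has density $2^{-d}e^{-\|y\|_1}$. The positive constant $C$ may change from line to line.

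## 2 Universal distributions

### 2.1 Assumptions and main results

A tail condition cannot suffice on its own, since a spike in the density of $\nu$ forces a large Jacobian. We impose the following regularity.

**Assumption 1** (Regular start). The density of $\nu$ is $e^{-V}$ with $V(x)=f(|x|^2/2)$, where $f:[0,\infty)\to\mathbb R$ is smooth and concave. The function $q(s)=f'(s^2/2)$ satisfies $\liminf_{s\to\infty}s^2q(s)>d+2$.

Concavity of $f$ holds for all Gaussian scale mixtures. The condition on $q$ ensures a finite second moment.

**Theorem 1** (Sufficiency). *If $\nu$ satisfies Assumption 1 and condition (2), then $\nu$ is universal.*

The converse needs no regularity, and a single target detects it.

**Theorem 2** (Necessity). *Let $d\ge2$, let $\nu$ be spherically symmetric, and let $\mu$ be the product Laplace distribution. If $\operatorname{Lip}(\nu,\mu)<\infty$, then (2) holds.*

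**Corollary 1** (Characterization). *Let $d\ge2$ and let Assumption 1 hold. The following are equivalent:*

1. *$\nu$ is universal.*
2. *The optimal transport map from $\nu$ to the product Laplace distribution is Lipschitz.*
3. *Condition (2) holds.*

*In particular, for $\alpha\ge0$ and $b=b(\alpha)$ large enough, the distribution with density proportional to*
$$\exp\left\{-\frac{(b+|x|^2)^{1/2}}{\log^\alpha(b+|x|^2)}\right\}$$
*is universal if and only if $\alpha\ge1$.*

**Remark 1** (On the role of optimality). Let $d=2$, let $\nu\propto e^{-|x|}$, and let $\mu$ be the product Laplace distribution. Let $\gamma:[0,2\pi]\to\mathbb R^2$ trace the $\ell_1$ unit circle at constant speed. The map $r(\cos t,\sin t)\mapsto r\gamma(t)$ is Lipschitz. It pushes $\nu$ to $\mu$, because $|X|$ under $\nu$ and $\|Y\|_1$ under $\mu$ are both $\operatorname{Gamma}(2,1)$ and are independent of uniformly distributed directions. Large dilates of $\nu$ therefore dominate $\mu$ in the strong dispersive order of Giovagnoli and Wynn (1995). By Theorem 2, no dilate does so in the sense of $\overset{\rm cot}{\rightsquigarrow}$.

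### 2.2 Log-concave starts

When $d=1$, the Laplace distribution satisfies $\Lambda\le\sqrt3$. Indeed, a log-concave distribution with density $p$, distribution function $F$ and variance at most one satisfies $\sqrt3\,p\ge\min(F,1-F)$ (Bobkov, 1999, Proposition 4.1). This is the required bound on the derivative of the monotone map. In higher dimensions there is no log-concave substitute, even an asymmetric one.

**Theorem 3** (No log-concave universal distribution). *If $d\ge2$ and $\nu$ is log-concave, then $\Lambda(\nu)=\infty$.*

## 3 Overdispersed starts in MCMC

Gelman and Rubin (1992) proposed obtaining overdispersion by replacing Gaussian approximations of the target with Student $t$ distributions. For log-concave targets, Theorem 3 shows that some such change of tails is unavoidable. The next result shows that this change is enough, at a polynomial scale.

**Theorem 4** (Student $t$ distributions). *For $k>2$, let $t_k$ have density proportional to $(1+|x|^2/k)^{-(d+k)/2}$ on $\mathbb R^d$. There is an absolute constant $C_0$ such that*
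$$\Lambda(t_k)\le C_0\,(d+k)^{3/2}k^{-1/2}.$$

The bound has order $d^{3/2}$ for fixed $k$, and order $d$ when $k$ is proportional to $d$. Rescaling gives the following.

**Corollary 2** (A certified start). *Let $\pi_\infty$ be log-concave with $\operatorname{Cov}(\pi_\infty)\preceq\lambda I_d$. Let $\pi_0$ be the law of $x_0+\sigma X$, where $X\sim t_k$, the point $x_0$ is arbitrary, and $\sigma\ge C_0\lambda^{1/2}(d+k)^{3/2}k^{-1/2}$. Then $\pi_0\overset{\rm cot}{\rightsquigarrow}\pi_\infty$. In particular, (1) holds for $(\nu,\mu)=(\pi_0,\pi_\infty)$ at every sample size.*

**Remark 2** (On later iterations). Corollary 2 concerns the start only. Whether the marginals of a chain remain overdispersed depends on the sampler, and we make no claim about this.

## 4 Discussion

### 4.1 Additional related work

Global Lipschitz bounds for optimal maps usually come from curvature of the target. Gozlan and Sylvestre (2025) work with general moduli of convexity. Carlier et al. (2024) and Ammari and Figalli (2026) allow heavy-tailed sources, under lower bounds on the Hessian of a negative power of the target density. The preprint arXiv:2612.51013 also treats negative powers and Student distributions. Strict convexity assumptions of this kind exclude the product Laplace distribution, whose level sets have flat faces. Theorem 1 covers it, and Theorem 2 shows that it is a worst case.

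Colombo and Fathi (2021) study maps from a Gaussian to isotropic log-concave targets. These need not be Lipschitz, and their results concern growth at infinity. Our Lemma 2 adapts their argument for the growth of the map.

Inequality (6) below is from Gwóźdź (2026, Lemma 2.3). So is the idea of maximizing a Bregman increment jointly over its base point and its length, for which Gwóźdź credits a one-dimensional precursor to Kolesnikov. In that work, compact support bounds the long increments. We instead bound them with a barrier built from the Legendre transform of the potential (Lemma 4). We then let the length at which short and long increments are compared grow with the position (Lemma 5). This second step is what reaches the critical tail: with a fixed length, our argument would need $\int^\infty H(s)s^{-2}ds<\infty$.

### 4.2 Further work

Our necessity results cover spherically symmetric distributions and log-concave distributions. We do not know whether (2) is necessary for every universal distribution. We also do not claim that the dependence on $d$ in Theorem 4 is optimal.

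## References

Ammari, B. and Figalli, A. (2026). A dimension-free interpolation of Caffarelli's contraction theorem. arXiv:2605.24443.

arXiv:2612.51013. A contraction criterion for monotone measure-preserving maps via convex-order projection. Preprint.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27(4):1903–1921.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44(4):375–417.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214(3):547–563.

Carlier, G., Figalli, A., and Santambrogio, F. (2024). On optimal transport maps between $1/d$-concave densities. arXiv:2404.05456.

Colombo, M. and Fathi, M. (2021). Bounds on optimal transport maps onto log-concave measures. *Journal of Differential Equations*, 271:1007–1022.

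Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. *Discrete and Continuous Dynamical Systems*, 39(12):7101–7112.

Fathi, M., Gozlan, N., and Prod'homme, M. (2020). A proof of the Caffarelli contraction theorem via entropic regularization. *Calculus of Variations and Partial Differential Equations*, 59(96).

Gelman, A. and Rubin, D. B. (1992). Inference from iterative simulation using multiple sequences. *Statistical Science*, 7(4):457–472.

Giovagnoli, A. and Wynn, H. P. (1995). Multivariate dispersion orderings. *Statistics & Probability Letters*, 22(4):325–332.

Gozlan, N. and Sylvestre, M. (2025). Global regularity estimates for optimal transport via entropic regularisation. arXiv:2501.11382.

Gwóźdź, M. (2026). Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets. arXiv:2608.15906.

Kolesnikov, A. V. (2010). Mass transportation and contractions. *Proceedings of the Moscow Institute of Physics and Technology*, 2(4):90–99.

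Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Mathematical Journal*, 80(2):309–323.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Springer.

Papp, T. and Sherlock, C. (2022). Bounds on Wasserstein distances between continuous distributions using independent samples. arXiv:2203.11627. Revised as *Centered plug-in estimation of Wasserstein distances*.

## A Additional background

We use the following results, together with the closure of log-concavity under marginals and convolution.

**(F1)** There is a gradient of a convex function that pushes $\nu$ to $\mu$. It is unique $\nu$-almost everywhere, and it is the optimal transport map (Brenier, 1991; McCann, 1995).

**(F2)** If $\nu=e^{-V}dx$ and $\mu=e^{-W}dy$ with $V,W\in C^\infty(\mathbb R^d)$, then this map $\nabla\varphi$ is a smooth diffeomorphism of $\mathbb R^d$ (Cordero-Erausquin and Figalli, 2019, Theorem 1.1). Consequently,
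$$\log\det\nabla^2\varphi=W(\nabla\varphi)-V.\tag{3}$$

**(F3)** If in addition $\nabla^2V\preceq\beta I_d$ and $\nabla^2W\succeq\alpha I_d$ with $\alpha,\beta>0$, then $\nabla^2\varphi\preceq(\beta/\alpha)^{1/2}I_d$ (Caffarelli, 2000; Fathi et al., 2020, Theorem 1).

**(F4)** A real log-concave random variable with $\mathbb EY^2\le1$ satisfies $\mathbb P(|Y|\ge t)\le e^{1-t}$ for $t\ge0$ (Lovász and Vempala, 2007, Lemma 5.17).

**(F5)** If $\psi$ is convex with $L$-Lipschitz gradient and $\nabla\psi(0)=0$, then $|\nabla\psi(x)|^2\le L\,x^T\nabla\psi(x)$ (Nesterov, 2004, Theorem 2.1.5).

We also use the monotonicity $(x'-x)^T\{\nabla\varphi(x')-\nabla\varphi(x)\}\ge0$ of convex gradients, and a standard compactness argument. The latter shows in particular that $\operatorname{Lip}(\nu,\mu)$ is attained when finite.

**Lemma 1.** *Let $\varphi_j$ be convex, and let $\nabla\varphi_j$ be $L_j$-Lipschitz and push $\nu$ to $\mu_j$. If $\mu_j\to\mu$ weakly and $\limsup L_j\le L<\infty$, then some $L$-Lipschitz gradient of a convex function pushes $\nu$ to $\mu$.*

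*Proof.* Normalize $\varphi_j(0)=0$. A ball carrying half the mass of $\nu$ is mapped to within a bounded distance of $\nabla\varphi_j(0)$. Tightness of $(\mu_j)$ therefore bounds $\nabla\varphi_j(0)$. By the Arzelà–Ascoli theorem, a subsequence of $(\varphi_j)$ converges locally uniformly together with its gradients. The limit has the required properties, by dominated convergence. ∎

## B Proofs

### B.1 Estimates on the Brenier potential

Throughout Sections B.1 and B.2, Assumption 1 holds. The function $q$ is then positive and nonincreasing, and $\nabla V(x)=q(|x|)x$. Concavity of $f$ gives $\nabla^2V\preceq q(0)I_d$ and
$$V(x+h)-V(x)-h^T\nabla V(x)\le q(|x|)\,|h|^2/2\qquad\text{for all }x,h.\tag{4}$$

To bound $\Lambda(\nu)$, it suffices to consider targets $\mu=e^{-W}dy$ with mean zero, covariance at most $I_d$, and $W$ smooth and strongly convex. To see this, take any centered log-concave target with covariance at most $I_d$. Convolve it with $\mathcal N_d(0,\varepsilon I_d)$, multiply the density by $e^{-\varepsilon|y|^2}$, and normalize. As $\varepsilon\to0$, the result converges weakly and in second moments. Recenter it, rescale it by a factor tending to one, and apply Lemma 1.

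Fix such a target, with potential $\varphi$ as in (F2), and write $A=\nabla^2\varphi$. By (F3),
$$M=\sup_x\|A(x)\|_{\rm op}<\infty.$$
Our task is to bound $M$ in terms of $\nu$ alone. Define the nonnegative functions
$$D_h(x)=\varphi(x+h)-\varphi(x)-h^T\nabla\varphi(x),\qquad z(x)=x^T\nabla\varphi(x)-\varphi(x)+\varphi(0).$$
They satisfy $D_h\le M|h|^2/2$ and $z(x)\le M|x|^2/2$. Up to a constant, $z$ is the Legendre transform of $\varphi$ evaluated at $\nabla\varphi$, so
$$z(x)\ge|\nabla\varphi(x)|-\max_{B(0,1)}\varphi+\varphi(0).$$
Since $\nabla\varphi$ is a homeomorphism of $\mathbb R^d$, it follows that $z(x)\to\infty$ as $|x|\to\infty$.

**Lemma 2** (Growth). *Let $G(s)=4H(2s)+17d$. Then $|\nabla\varphi(x)|\le G(|x|)$ and $z(x)\le2|x|G(|x|)$.*

*Proof.* The unit sphere has a $1/2$-net with at most $5^d$ points. This has two consequences. First, a spherical cap of angle $\pi/6$ has normalized measure at least $5^{-d}$. Second, (F4) and a union bound give $\mu(|y|\ge t)\le5^de^{1-t/2}$.

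Let $y=\nabla\varphi(x)\ne0$. Let $E$ be the set of $x'\neq0$ with $|x'|\ge2|x|$ that make an angle of at most $\pi/6$ with $y$. For $x'\in E$, the unit vector $\xi=(x'-x)/|x'-x|$ makes an angle of at most $\pi/6$ with $x'$, and hence at most $\pi/3$ with $y$. By monotonicity, $|\nabla\varphi(x')|\ge\xi^Ty\ge|y|/2$. Therefore
$$5^{-d}e^{-H(2|x|)}\le\nu(E)\le5^de^{1-|y|/4},$$
which gives the first claim. The second follows from $z(x)\le x^T\{\nabla\varphi(x)-\nabla\varphi(0)\}$. ∎

The linearization of (3) is the operator
$$\mathcal Lg=\operatorname{tr}(A^{-1}\nabla^2g)-\nabla W(\nabla\varphi)^T\nabla g .$$
At a local maximum of a smooth function $g$, we have $\mathcal Lg\le0$.

**Lemma 3** (Linearized equation). *Let $\lambda_1,\dots,\lambda_d>0$ be the eigenvalues of $A(x)^{-1}A(x+h)$, and let $S_h(x)=\sum_i(\lambda_i-1-\log\lambda_i)\ge0$. Then*
$$\nabla z=Ax,\qquad\mathcal Lz=d-|x|^2q(|x|),\tag{5}$$
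$$\mathcal LD_h\ge S_h-q(|x|)|h|^2/2.\tag{6}$$

*Proof.* Differentiating (3) gives $\mathcal L(\partial_i\varphi)=-\partial_iV$. Directly, $\nabla z=Ax$ and $\nabla^2z=A+\sum_ix_i\partial_iA$. Hence $\mathcal Lz=d+\sum_ix_i\mathcal L(\partial_i\varphi)$, which is (5).

With $y=\nabla\varphi(x)$ and $y'=\nabla\varphi(x+h)$, we have
$$\mathcal LD_h=\sum_i\lambda_i-d-\nabla W(y)^T(y'-y)+h^T\nabla V(x).$$
Convexity of $W$ and (3) give
$$-\nabla W(y)^T(y'-y)\ge W(y)-W(y')=-\sum_i\log\lambda_i+V(x)-V(x+h).$$
Now (6) follows from (4). ∎

By Assumption 1, we may fix $R\ge1$ and $\theta\in(0,1)$ such that
$$(1-\theta)s^2q(s)\ge d\qquad\text{for all }s\ge R.\tag{7}$$

**Lemma 4** (Long increments). *Let $r=|h|>0$ and $R_r=\max(R,r)$. For all $x$,*
$$\frac{D_h(x)}{r^2}\le\frac{2G(2R_r)}{r}+\frac4\theta\int_{R_r}^{2\max\{R_r,\,z(x)\}}\frac{G(s)}{s^2}\,ds .$$

*Proof.* The function $Z(s)=2sG(s)$ is an increasing bijection of $[0,\infty)$. Let $\rho$ be its inverse, so that $\rho(z(x))\le|x|$ by Lemma 2. Define the nonnegative, concave, continuously differentiable function
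$$\beta(t)=\int_0^t\max\{\rho(\zeta),R_r\}^{-2}\,d\zeta .$$

For $\varepsilon>0$, the function $\Phi=D_h-r^2\theta^{-1}\beta(z)-\varepsilon z$ attains its maximum at some $x_0$, because $D_h$ is bounded and $z\to\infty$. Since $\beta$ lies below its tangent lines, $x_0$ also maximizes $D_h-bz$, where $b=r^2\theta^{-1}\beta'(z(x_0))+\varepsilon$.

Suppose that $|x_0|\ge R_r$. Then $b\ge r^2/(\theta|x_0|^2)$. Writing $q=q(|x_0|)$, we obtain from (5), (6) and (7) that
$$0\ge\mathcal L(D_h-bz)(x_0)\ge-qr^2/2+b\,\theta q|x_0|^2\ge qr^2/2>0,$$
which is impossible. Hence $|x_0|<R_r$, and for all $x$,
$$\Phi(x)\le D_h(x_0)\le h^T\{\nabla\varphi(x_0+h)-\nabla\varphi(x_0)\}\le2rG(2R_r).$$
Letting $\varepsilon\to0$ gives $D_h\le2rG(2R_r)+r^2\theta^{-1}\beta(z)$.

It remains to bound $\beta(z(x))$. Let $s_1=\max\{R_r,z(x)\}$, so that $z(x)\le s_1\le Z(s_1)$. Integration by parts gives
$$\beta(Z(s_1))=\frac{Z(R_r)}{R_r^2}+\int_{R_r}^{s_1}\frac{dZ(s)}{s^2}=\frac{2G(s_1)}{s_1}+4\int_{R_r}^{s_1}\frac{G(s)}{s^2}ds\le4\int_{R_r}^{2s_1}\frac{G(s)}{s^2}ds,$$
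where the last step uses that $G$ is nondecreasing. ∎

Lemma 4 degenerates as $r\to0$. The next lemma shows that $M$ is already attained, up to a factor of four, by an increment whose length is of order $z^{1/4}$ far from the origin.

**Lemma 5** (Short increments). *Let $K>0$, let $T\ge\max(1,34dM/K^2)$, and let $\kappa(t)=K(1+t/T)^{-1/4}$. Suppose that $400\,q(|x|)\le\kappa(z(x))^2$ for all $x$. Then there exist $x$ and $h$ with $|h|=1/\kappa(z(x))$ such that*
$$M\le4D_h(x)/|h|^2 .$$

*Proof.* **Step 1: choice of a maximizer.** For a unit vector $e$ and $r\ge0$, let
$$F(x,e,r)=\int_0^1(1-t)\,e^TA(x+tre)e\,dt\in[0,M/2].$$
This function is smooth, and it equals $D_{re}(x)/r^2$ when $r>0$. For $\varepsilon\in(0,1/2)$, write
$$a=1+\varepsilon\log(1+z(x)),\qquad\tau=r\kappa(z(x)),$$
and let $m$ be the supremum of $F/(a-\tau/4)$ over all $(x,e,r)$ with $0\le\tau\le1$.

We have $m\le2M/3$. Since $\sup F(x,e,0)=M/2$, we can fix $\varepsilon$ so small that
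$$m\ge M/3\qquad\text{and}\qquad dM\varepsilon\le K^2/800.$$
The supremum is attained, because $a\to\infty$ as $|x|\to\infty$. From now on, $(x,e,r)$ is a maximizer. There $a-\tau/4=F/m\le3/2$, so $a\le7/4$.

If $\tau=1$, then $F\ge3m/4\ge M/4$, which is the claim. We exclude the other cases.

**Step 2: the case $\tau=0$.** Both $(x,e,0)$ and $(x,-e,0)$ are then maximizers. The derivative $\partial_rF(x,e,0)=\partial_e^3\varphi(x)/6$ is odd in $e$, so we may assume that it is nonnegative. The function $F-m(a-\tau/4)$ then vanishes at $r=0$ and has a strictly positive derivative in $r$. This contradicts the definition of $m$.

**Step 3: optimality conditions when $0<\tau<1$.** Let
$$\omega(r,t)=mr^2\{1+\varepsilon\log(1+t)-r\kappa(t)/4\}.$$
The function $(x,r)\mapsto D_{re}(x)-\omega(r,z(x))$ has a local maximum at our point. Subscripts on $\omega$ denote partial derivatives at $(r,z(x))$. They are
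$$\omega_r/r=m(2a-3\tau/4),\qquad\omega_{rr}=m(2a-3\tau/2),$$
$$\omega_t=mr^2\left\{\frac{\varepsilon}{1+z}+\frac{\tau}{16(T+z)}\right\},\qquad\omega_{tt}=-mr^2\left\{\frac{\varepsilon}{(1+z)^2}+\frac{5\tau}{64(T+z)^2}\right\}.$$
By the Cauchy–Schwarz inequality,
$$\omega_t^2\le mr^2|\omega_{tt}|\,(\varepsilon+\tau/20)\le mr^2|\omega_{tt}|.\tag{8}$$

Write $A=A(x)$, $A'=A(x+re)$, $y=\nabla\varphi(x)$, $y'=\nabla\varphi(x+re)$ and $N=x^TAx$. The first-order conditions in $r$ and in $x$ are
$$e^T(y'-y)=\omega_r,\qquad y'-y-rAe=\omega_tAx .$$
Together with the second-order condition in $r$, they give
$$e^TAe=\omega_r/r-\eta,\qquad e^TA'e\le\omega_{rr},\qquad\text{where }\eta=\omega_t\,e^TAx/r.\tag{9}$$
Maximality in $x$ gives $\mathcal LD_{re}\le\omega_t\mathcal Lz+\omega_{tt}N$, since $\nabla z^TA^{-1}\nabla z=N$. By Lemma 3 and $\mathcal Lz\le d$,
$$S_{re}+|\omega_{tt}|N\le q(|x|)r^2/2+d\,\omega_t.\tag{10}$$

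**Step 4: the left-hand side of (10) is at least $\tau^2/200$.** We have $(e^TAx)^2\le MN\le3mN$, so (8) gives $\eta^2\le3m^2|\omega_{tt}|N$. If $|\eta|>3m\tau/8$, then $|\omega_{tt}|N\ge3\tau^2/64$, which suffices.

If instead $|\eta|\le3m\tau/8$, then (9) and $a\le7/4$ give
$$\frac{e^TA'e}{e^TAe}\le\frac{2a-3\tau/2}{2a-9\tau/8}\le1-\frac{\tau}{10}.$$
The smallest eigenvalue of $A^{-1}A'$ is therefore at most $1-\tau/10$. Since $\lambda-1-\log\lambda\ge(1-\lambda)^2/2$ on $(0,1]$, we get $S_{re}\ge\tau^2/200$.

**Step 5: contradiction.** Dividing (10) by $r^2$ and writing $\kappa=\kappa(z(x))$, we obtain
$$\frac{\kappa^2}{200}\le\frac{q(|x|)}2+\frac{dm\varepsilon}{1+z}+\frac{dm}{16(T+z)} .$$
Now $\kappa^2\ge K^2T/(T+z)\ge K^2/(1+z)$ and $m\le 2M/3$. By the conditions on $q$, $\varepsilon$ and $T$ respectively, each of the three terms on the right is at most $\kappa^2/800$. This is a contradiction. ∎

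### B.2 Sufficiency

We first compare $H$ with the increasing function $v(s)=f(s^2/2)$. For all large $s$,
$$v(s)-d\log s-C\le H(s)\le v(s+1)+C.\tag{11}$$
For the right-hand inequality, integrate the density over $s\le|x|\le s+1$. For the left-hand one, note that $v'(t)=tq(t)\ge(d+1)/t$ for large $t$. Hence $e^{-v(t)}\le e^{-v(s)}(s/t)^{d+1}$ for $t\ge s$, and we integrate this over $|x|\ge s$.

**Proof of Theorem 1.** All constants in this proof depend only on $\nu$.

Since $H$ is nondecreasing, $H(a)/(2a)\le\int_a^{2a}H(s)s^{-2}ds$. Condition (2) therefore implies
$$G(s)\le C(1+s)\quad(s\ge0),\qquad\int_a^{a^2}\frac{G(s)}{s^2}\,ds\le C\quad(a\ge1).\tag{12}$$
Concavity of $f$ gives $s^2q(s)/2\le v(s)-v(0)$, so (11) and (12) give $q(s)\le C/(1+s)$. Lemma 2 gives $1+z(x)\le C(1+|x|)^2$. Hence there is $K\ge1$, depending only on $\nu$, such that
$$400\,q(|x|)\le K^2(1+z(x))^{-1/2}\qquad\text{for all }x.$$

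Lemma 5 thus applies with this $K$ and with $T=1+34dM$. It provides $x$ and $h$ such that $r=|h|$ satisfies
$$M\le4D_h(x)/r^2,\qquad r\ge1/K,\qquad z(x)\le T(Kr)^4 .$$
We now apply Lemma 4. Its first term is at most $C$, by (12) and $1\le R_r\le KRr$. The upper limit of its integral is at most $2TK^4R_r^4$. By (12), the range $[R_r,R_r^4]$ contributes at most $C$, and the remaining range contributes at most $C\log(2TK^4)$. Altogether,
$$M\le C\{1+\log(1+34dM)\}.$$
As $M$ is finite, it is bounded by a constant that depends only on $\nu$. ∎

**Proof of Theorem 4.** All constants in this proof are absolute. Let $p=d+k$. Assumption 1 holds with $q(s)=p/(k+s^2)$. Condition (7) holds with $R^2=2d+k\in[p,2p]$ and $\theta=k/(2d+k)$.

If $X\sim t_k$, then $|X|^2$ has the law of $k\chi_d^2/\chi_k^2$ with independent chi-squared variables. We have $\mathbb P(\chi_d^2\ge p)\ge\mathbb P(\chi_1^2\ge p)\ge e^{-Cp}$. For $t\le1$, we also have
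$$\mathbb P(\chi_k^2\le kt)\ge\frac{e^{-k/2}(kt/2)^{k/2}}{\Gamma(k/2+1)}\ge(t/e)^{k/2}.$$
Taking $t=\min(1,p/s^2)$ gives $H(s)\le Cp+k\log_+(s/\sqrt p)$, where $\log_+=\max(\log,0)$. Hence
$$G(s)\le Cp\{1+\log_+(s/\sqrt p)\}.$$

Let $K^2=400p/k$ and $T=\max(1,34dM/K^2,Mk/4)$. Since $z(x)\le M|x|^2/2$, we have $(1+z(x)/T)^{1/2}\le1+|x|^2/k$. This is the hypothesis of Lemma 5. Combining Lemmas 5 and 4,
$$M\le8\sup_{r\ge1/K}\frac{G(2R_r)}{r}+\frac{16}\theta\int_R^\infty\frac{G(s)}{s^2}\,ds\le C\left(Kp+\frac{p^{3/2}}k\right)\le C\,\frac{p^{3/2}}{k^{1/2}}.\qquad∎$$

### B.3 Necessity

Assumption 1 is no longer in force. Constants may now depend on $\nu$, $\mu$ and $\varphi$.

**Lemma 6** (Lower envelope). *Let $W$ be a norm and let $\mu\propto e^{-W}$. Let $\varphi$ be convex and differentiable, with $\nabla\varphi$ pushing $\nu$ to $\mu$. For $|x|\ge2$,*
$$W(\nabla\varphi(x))\ge H(|x|-2)-d\log|x|-C .$$
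*In particular, if $\nabla\varphi$ is Lipschitz, then $H(s)\le C(1+s)$.*

*Proof.* Let $y=\nabla\varphi(x)$, $u=x/|x|$ and $\delta=1/|x|$. If $\nabla\varphi(x')\in B(y+u,\delta)$, then monotonicity gives
$$0\le(x'-x)^Tu+\delta|x'-x|\le(1+\delta)|x'|-(1-\delta)|x|,$$
so $|x'|\ge(1-2\delta)|x|=|x|-2$. Therefore
$$e^{-H(|x|-2)}\ge\mu(B(y+u,\delta))\ge C^{-1}\delta^de^{-W(y)}.\qquad∎$$

**Proof of Theorem 2.** Let $\varphi$ be convex, and let $\nabla\varphi$ be $L$-Lipschitz and push $\nu$ to $\mu$.

**Step 1: symmetrization.** Both distributions are invariant under every change of signs $g$ of the coordinates. By (F1), the gradient of $\varphi\circ g$ agrees with $\nabla\varphi$ $\nu$-almost everywhere. Averaging over $g$, we may assume that $\varphi$ is even in each coordinate. Then $\partial_i\varphi(x)\ge0$ whenever $x_i\ge0$. With $u=(1,\dots,1)/\sqrt d$, it follows that
$$\|\nabla\varphi(x)\|_1=\sqrt d\;u^T\nabla\varphi(x)\qquad\text{for }x\in[0,\infty)^d.\tag{13}$$

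**Step 2: an upper bound on the axis.** Let $s$ be large and let $y=\nabla\varphi(su)$, so that $\|y\|_1\le Cs$. Consider the set
$$E_s=\{tu':\ t\ge s+1,\ |u'|=1,\ |u'-u|\le s^{-2}\}.$$
By spherical symmetry, $\nu(E_s)\ge C^{-1}s^{-2(d-1)}e^{-H(s+1)}$.

For $x'=tu'\in E_s$, we have $x'-su=(t-s)(u+\zeta)$ with $|\zeta|\le2/s$. Let $y'=\nabla\varphi(x')$. Monotonicity gives $(u+\zeta)^Ty'\ge(u+\zeta)^Ty$, and so by (13),
$$(d^{-1/2}+2/s)\|y'\|_1\ge(d^{-1/2}-2/s)\|y\|_1 .$$
Thus $\|y'\|_1\ge\|y\|_1-C$. Under $\mu$ the $\ell_1$ norm is $\operatorname{Gamma}(d,1)$, so $\nu(E_s)\le Cs^{d-1}e^{-\|y\|_1}$. Comparing the two bounds on $\nu(E_s)$ gives
$$\|\nabla\varphi(su)\|_1\le H(s+1)+C\log s.\tag{14}$$

**Step 3: accumulation of curvature.** Since $d\ge2$, we may take $h\perp u$ with $|h|=r$ large. Define
$$\Delta(s)=\varphi(su+h)+\varphi(su-h)-2\varphi(su)\in[0,Lr^2].$$
For $s\ge\sqrt d\,r$, the points $su\pm h$ lie in $[0,\infty)^d$. By (13), (14) and Lemma 6,
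$$\tfrac12\sqrt d\,\Delta'(s)\ge H\big(\sqrt{s^2+r^2}-2\big)-H(s+1)-C\log s .$$
If also $s\le r^{3/2}$, then for large $r$,
$$\sqrt{s^2+r^2}-s\ge\frac{2r^2}{5s}\ge3+\frac{r^2}{3s}.$$
Set $t=s+1$, $a=4\sqrt d\,r$ and $b=r^{3/2}$. Integrating over $t\in[a/2,b]$, we obtain
$$\int_{a/2}^b\left\{H\Big(t+\frac{r^2}{3t}\Big)-H(t)\right\}dt\le\tfrac12\sqrt d\,Lr^2+Cr^{3/2}\log r\le Cr^2 .$$

The function $H$ is continuous and nondecreasing, so we may write the integrand as an integral against $dH$. For each $\sigma\in[a,b]$, every $t\in[\sigma-r^2/(3\sigma),\sigma)$ lies in $[a/2,b]$ and satisfies $t<\sigma\le t+r^2/(3t)$. Fubini's theorem therefore gives $\int_a^b\sigma^{-1}dH(\sigma)\le C$. Integrating by parts and using the last claim of Lemma 6,
$$\int_a^b\frac{H(\sigma)}{\sigma^2}\,d\sigma\le\frac{H(a)}a+\int_a^b\frac{dH(\sigma)}\sigma\le C .$$
For large $r$ we have $b\ge a^{\sqrt2}$. Applying the bound at $a$ and at $a^{\sqrt2}$ controls the integral in (2) for all large $a$. For bounded $a$, it is bounded because $H$ is finite. ∎

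**Proof of Corollary 1.** The first statement implies the second by rescaling the target. The second implies the third by Theorem 2, and the third implies the first by Theorem 1.

The function $w\mapsto w^{1/2}(\log w)^{-\alpha}$ is increasing and concave for large $w$, and the corresponding $s^2q(s)$ tends to infinity. The stated family therefore satisfies Assumption 1 when $b$ is large. By (11), $H(s)$ has order $s/\log^\alpha s$. The integral in (2) then has order $(\log a)^{1-\alpha}$, which is bounded if and only if $\alpha\ge1$. ∎

### B.4 Log-concave starts

**Proof of Theorem 3.** Suppose that $\Lambda(\nu)<\infty$, where $\nu=e^{-V}dx$ and $V:\mathbb R^d\to(-\infty,\infty]$ is convex and lower semicontinuous. After a translation, $\nu(B(0,1))>0$.

**Step 1: a direction of slowest decay.** Let $c=\liminf_{|x|\to\infty}V(x)/|x|$. Convexity and integrability give $c>0$, and integrating the density gives $\liminf_{s\to\infty}H(s)/s\ge c$. Lemma 6 then shows that $c<\infty$.

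Choose $x_j$ with $|x_j|\to\infty$, $V(x_j)/|x_j|\to c$ and $x_j/|x_j|\to u$. For $s>0$ and $t_j=s/|x_j|$, the points $(1-t_j)x+t_jx_j$ converge to $x+su$. Convexity and lower semicontinuity give $V(x+su)\le V(x)+cs$. Hence
$$\nu(B(su,1))\ge e^{-cs}\,\nu(B(0,1)).\tag{15}$$

**Step 2: a target with a wide flat face.** For $\ell\ge1$, let $\mu_\ell\propto e^{-W}$ with
$$W(y)=\max\{|u^Ty|,\ |y_\perp|/\ell\},$$
where $y_\perp$ is the component of $y$ orthogonal to $u$. The distribution $\mu_\ell$ is the image of $\mu_1$ under a linear map of norm $\ell$. By universality, there is a convex $\varphi$ whose gradient pushes $\nu$ to $\mu_\ell$ and is $L$-Lipschitz, with $L=C_d\Lambda(\nu)\ell$ and $C_d$ depending only on $d$. Fix $\ell$ so large that $\sqrt{cL}\le c\ell/4$.

The ball $B(su,1)$ is mapped into $B(\nabla\varphi(su),L)$, which has $\mu_\ell$-mass at most $Ce^{-W(\nabla\varphi(su))}$. By (15), $W(\nabla\varphi(su))\le cs+C$.

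**Step 3: rescaling.** By the Arzelà–Ascoli theorem, a subsequence of the functions $x\mapsto\{\varphi(jx)-\varphi(0)\}/j^2$ converges locally uniformly, together with its gradients, as $j\to\infty$. The limit $\psi$ is convex, its gradient is $L$-Lipschitz, and $\nabla\psi(0)=0$. Lemma 6 and Step 2 give
$$W(\nabla\psi(x))\ge c|x|\quad\text{for all }x,\qquad0\le u^T\nabla\psi(su)\le cs\quad\text{for }s\ge0,\tag{16}$$
where the nonnegativity follows from monotonicity. By (F5), $|\nabla\psi(su)|\le\sqrt{cL}\,s\le c\ell s/4$.

Let $\delta=c\ell/(4L)$, and consider the connected cone
$$\{su+h:\ s>0,\ h\perp u,\ |h|\le\delta s\}.$$
On this cone $|\nabla\psi|\le c\ell s/2$, so the second entry in the maximum defining $W(\nabla\psi(x))$ is smaller than $c|x|$. By (16), $|u^T\nabla\psi(x)|\ge c|x|>0$ on the cone. The sign is positive on the axis, and hence throughout the cone by continuity.

**Step 4: contradiction.** Take a unit vector $h\perp u$, and let
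$$\Delta(s)=\psi(su+h)+\psi(su-h)-2\psi(su)\in[0,L].$$
For $s\ge1/\delta$, Step 3 gives $\Delta'(s)\ge2c\big(\sqrt{s^2+1}-s\big)$. The right-hand side is not integrable at infinity, which contradicts $\Delta\le L$. ∎
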